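# On Late Stopping in Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Summary.** The Robbins-Monro process is stopped by the $F$-statistic rule of Stroup and Braun, with fixed window and boundary, and is studied conditionally on stopping at step $n$, as $n\to\infty$. The regression is linear, the errors are Gaussian, and the gains are $A/n$ with $\beta=AM'(\theta)>\frac12$. The exact exponential rate of the tail of the stopping time is found. There is a critical value $\beta_c\in(\frac12,0.91)$. Above it the stopped process is conditionally consistent; below it the process stays away from the root with conditional probability tending to one. For every $\beta>\frac12$, the conditional coverage of the usual interval, formed with the true slope, has an asymptotic upper bound below the nominal level. The bound is attained at $\beta=1$.

## 1. Introduction

Stroup and Braun [1982] stop the process of Robbins and Monro [1951] when the mean square of the last $k$ responses first becomes small relative to the estimated variance. If this happens at step $N$, they report an interval of length proportional to $N^{-1/2}$. A long run is thus credited with high precision. Yet a long run is also one in which a test of convergence has failed many times. We ask whether the precision claimed after a late stop is real.

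The guarantees that we know for stopped stochastic approximation average over the stopping time. This applies to the fixed-width rules of Sielken [1973], Yin [1990] and Glynn and Whitt [1992], and to the confidence sequences of Aolaritei et al. [2026]. For their own rule, Stroup and Braun give finiteness of the moments of $N$ and unconditional limit theorems as $k\to\infty$. Coverage given the stopping time has been studied in group sequential trials, for example by Ohman and Casella [1996]. Our methods are closest to the large deviation theory of Kushner [1984] and Hult et al. [2025]. That theory concerns the path of the iterates, whereas survival of the present rule constrains every window of responses through a boundary that depends on the whole past.

We answer the question for linear regression and Gaussian errors, with any fixed window and boundary. A run can be prolonged in two ways: the variance estimate can stay too small, or the iterates can stay away from the root. Above a critical gain only the first occurs. Below it the second occurs, and the estimate from a long run is not even consistent. For every window and boundary, this happens on a nonempty interval of gains that satisfy the usual condition $2AM'(\theta)>1$.

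Section 3 gives the tail of $N$ (Theorem 1), the critical gain (Theorem 2) and the conditional coverage (Theorem 3). Section 4 gives explicit values for $k=1$.

## 2. Background and Preliminary Results

### 2.1 Notation

Two responses $y_{n,1},y_{n,2}$ with expectation $M(x_n)$ are observed at level $x_n$. Let $\bar y_n$ be their average, let $x_1$ be a constant, and put

$$x_{n+1}=x_n-a_n\bar y_n,\qquad s_n^2=(2n)^{-1}\sum_{i=1}^n(y_{i,1}-y_{i,2})^2 .$$

For a fixed integer $k\ge1$ and a fixed $c>0$, the rule of Stroup and Braun is

$$N=\inf\{n\ge k:\ \bar y_{n-k+1}^2+\dots+\bar y_n^2<kc\,s_n^2\}.$$

Let $\theta$ be the zero of $M$. With $a_n=A/n$ and $\beta=AM'(\theta)$, the interval of nominal level $2\Phi(K)-1$ is

$$x_N\pm KAs_N\{2(2\beta-1)N\}^{-1/2}. \tag{2.1}$$

Stroup and Braun insert an estimate of the slope in (2.1). We use its true value.

Throughout, $Z,Z_1,Z_2,\dots$ are independent standard normal variables with distribution function $\Phi$, and

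$$r=2kc,\qquad \kappa=\tfrac12\beta(1-\beta),\qquad p(\rho)=P\{Z^2\ge\rho\},\qquad I(z)=\tfrac12(z-1-\log z).$$

Thus $I$ is the Cramér rate function of $Z^2$.

### 2.2 Assumptions

The following conditions hold in all results below.

A1: *$a_n=A/n$, where $A>0$ and $\beta>\frac12$.*

M1: *$M(x)=M'(\theta)(x-\theta)$.*

E1: *The errors $y_{n,j}-M(x_n)$ are independent $N(0,\sigma^2)$ variables, with $\sigma>0$.*

Put $y_n=\sqrt2\,\bar y_n/\sigma$, $\xi_n=\sqrt2(x_n-\theta)/(A\sigma)$ and $z_n=s_n^2/\sigma^2$. Then

$$y_n=\beta\xi_n+\varepsilon_n,\qquad \xi_{n+1}=\xi_n-y_n/n,\qquad z_n=n^{-1}\sum_{i=1}^n\eta_i^2,$$

where all the $\varepsilon_i$ and $\eta_i$ are independent standard normal. Sampling stops when $y_{n-k+1}^2+\dots+y_n^2<rz_n$.

### 2.3 The Likelihood of the Responses

Let $Q_j$ be the law under which the first $j$ steps and all the $\eta_i$ are as under $P$, while $y_{j+1},y_{j+2},\dots$ are standard normal, independent of these and of each other.

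**Lemma 1.** *For the laws of the first $n>j$ steps,*

$$\log\frac{dP}{dQ_j}=\kappa\sum_{i=j+1}^n\xi_i^2+\frac\beta2\Big\{j\xi_{j+1}^2-n\xi_{n+1}^2+\sum_{i=j+1}^n\frac{y_i^2}{i}\Big\}. \tag{2.2}$$

*Moreover, for a constant $C$ not depending on $n$,*

$$n\xi_{n+1}^2+\sum_{i=1}^ny_i^2\le C\Big(1+\sum_{i=1}^n\varepsilon_i^2\Big). \tag{2.3}$$

*Proof.* The log likelihood ratio is $\sum(\beta\xi_iy_i-\frac12\beta^2\xi_i^2)$, and $2\xi_iy_i=i(\xi_i^2-\xi_{i+1}^2)+y_i^2/i$. Summation by parts gives (2.2). With $j=0$ it also gives

$$(2\beta-1)\sum\xi_i^2+n\xi_{n+1}^2=-2\sum\xi_i\varepsilon_i+\sum y_i^2/i .$$

For all $i$ beyond some fixed $i_0$ we have $y_i^2/i\le\frac14(2\beta-1)\xi_i^2+2\varepsilon_i^2$. The earlier $y_i$ are fixed affine functions of the errors. Applying the Cauchy-Schwarz inequality to $\sum\xi_i\varepsilon_i$ now gives (2.3). ∎

### 2.4 Runs Above a Fixed Boundary

Let $S_m(\rho)$ be the set of vectors in $\mathbb R^m$ in which every $k$ consecutive coordinates have sum of squares at least $\rho$. There is no restriction if $m<k$. A coordinate whose square is at least $\rho$ will be called a *spacer*. Define

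$$p_m(\rho,h)=P\{(Z_1+h,\dots,Z_m+h)\in S_m(\rho)\}.$$

Clearly $p_{m+m'}\le p_mp_{m'}$. Inserting a spacer gives $p_{m+m'+1}\ge p(\rho)p_mp_{m'}$. Hence $\lambda(\rho,h)=-\lim m^{-1}\log p_m(\rho,h)$ exists, and

$$e^{-m\lambda(\rho,h)}\le p_m(\rho,h)\le e^{-(m+1)\lambda(\rho,h)}/p(\rho). \tag{2.4}$$

The convergence is locally uniform, so $\lambda$ is continuous. It is non-decreasing in $\rho$, and

$$0\le\lambda(\rho,h)\le-\log P\{(Z+h)^2\ge\rho\}\le-\log p(\rho).$$

Write $\lambda(\rho)=\lambda(\rho,0)$. The function

$$\psi(\rho,h)=\tfrac12h^2-\lambda(\rho,h)=\lim m^{-1}\log E\big[e^{h\sum Z_i};\,(Z_i)\in S_m(\rho)\big]$$

is even and convex in $h$. Its conjugate is

$$L(\rho,\mu)=\sup_h\{h\mu-\psi(\rho,h)\}=\tfrac12\mu^2+\ell(\rho,\mu),\qquad \ell(\rho,\mu)=\sup_h\{\lambda(\rho,h)-\tfrac12(h-\mu)^2\}.$$

It follows that $\ell$ is continuous, non-decreasing in $\rho$ and even in $\mu$. Also $0\le\ell\le-\log p(\rho)$, and $\ell\to0$ as $|\mu|\to\infty$. Finally, $L(\rho,\mu)\ge L(\rho,0)=\lambda(\rho)$.

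**Lemma 2.** (a) *For every $\mu$ and $\epsilon>0$,*

$$\liminf m^{-1}\log P\{(Z_i)\in S_m(\rho),\ |\bar Z_m-\mu|<\epsilon\}\ge-L(\rho,\mu).$$

(b) *If $0\le\rho'<\rho$, then $\lambda(\rho)-\lambda(\rho')\ge p(\rho)^2P\{\rho'\le\chi_k^2<\rho\}$.*

*Proof.* (a) Build the vector from pieces of length $j+1$, each an element of $S_j(\rho)$ followed by a spacer. Fill any leftover places with bounded spacers. By (2.4),

$$(j+1)^{-1}\log E[e^{h\sum Z_i};\text{ one piece}]\ge\psi(\rho,h)+(j+1)^{-1}\log p(\rho)$$

for all $h$. Cramér's lower bound, applied to the sums of the conditioned pieces, gives the bound $-L(\rho,\mu)+(j+1)^{-1}\log p(\rho)$. Let $j\to\infty$.

(b) We insert patterns, in the manner of Kesten [1963]. A *defect* consists of a spacer, then $k$ coordinates with sum of squares in $[\rho',\rho)$, then another spacer. Its probability $d$ is the asserted lower bound. A vector made of possibly empty pieces from the sets $S_m(\rho)$, separated by defects, satisfies the constraint at level $\rho'$. It also determines the positions of its defects.

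Let $0<x<e^{\lambda(\rho')}$ and $G=\sum_{m\ge0}p_m(\rho,0)x^m$. Then

$$\infty>\sum_mp_m(\rho',0)x^m\ge G\sum_{j\ge0}(dx^{k+2}G)^j .$$

Hence $dx^{k+2}<1/G\le1-xe^{-\lambda(\rho)}$, by (2.4). Let $x\uparrow e^{\lambda(\rho')}\ge1$ and use $1-e^{-t}\le t$. ∎

## 3. Properties of the Rule Given a Late Stop

### 3.1 The Tail of the Stopping Time

We describe a long run by a triple $q=(u,f,w)$. Here $u$ is real, $f\in L^2[0,1]$, and $w$ is a finite measure on $[0,1]$. Write $w(s)=w[0,s]$, and let $\omega$ be the density of the absolutely continuous part of $w$. Put

$$R(s)=\int_s^1f(t)\,\frac{dt}t,\qquad g=u+R .$$

Hardy's inequality states that $\int R^2\le4\int f^2$, and that the constant is best possible. Integration by parts gives

$$2\int_\delta^1fg=\int_\delta^1g^2+\delta g(\delta)^2-u^2. \tag{3.1}$$

By approximation in $L^2$ this holds also for $\delta=0$, with the middle term omitted. Define

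$$H(w)=\tfrac12\Big\{w(1)-1-\int_0^1\log\omega\Big\},\qquad \mathcal E(f,w)=H(w)+\int_0^1L\big(rw(s)/s,f(s)\big)\,ds .$$

Thus $H(w)$ is $\int I(\omega)$ plus half the singular mass of $w$. The cost of $q$ is

$$J_\beta(q)=H(w)+\int_0^1\big\{\tfrac12(f-\beta g)^2+\ell(rw(s)/s,f)\big\}\,ds=\mathcal E(f,w)-\kappa\int_0^1g^2+\tfrac12\beta u^2, \tag{3.2}$$

where the second form follows from (3.1). Let

$$\gamma(\beta)=\inf_qJ_\beta(q),\qquad \gamma_0=\inf_w\mathcal E(0,w).$$

Then $\gamma(\beta)\le\gamma_0\le\lambda(r)$, and $\mathcal E(f,w)\ge\gamma_0$ for all $f$ and $w$.

The observed triple is $\Xi_n=(\xi_{n+1},f_n,w_n)$, where $f_n(s)=y_{\lceil ns\rceil}$ and $w_n$ has density $\eta^2_{\lceil ns\rceil}$. Let

$$\mathcal K_B=\{q:\ |u|\le B,\ \|f\|_2\le B,\ w(1)\le B\}.$$

With the weak topologies for $f$ and $w$, this set is compact and metrizable.

**Theorem 1.** *Under A1, M1 and E1, $0<\gamma(\beta)<\infty$ and*

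$$\lim n^{-1}\log P\{N=n\}=\lim n^{-1}\log P\{N>n\}=-\gamma(\beta).$$

*For $B$ large, the minimizers of $J_\beta$ form a nonempty compact set $\mathcal M\subset\mathcal K_B$. Given $N=n$, or given $N>n$, the probability that $\Xi_n$ lies in any prescribed neighbourhood of $\mathcal M$ in $\mathcal K_B$ tends to one.*

The proof needs two lemmas. Let $\mathcal A_n(\delta)$ be the event that $y_{i-k+1}^2+\dots+y_i^2\ge rz_i$ for all $i$ with $[\delta n]+k\le i<n$.

**Lemma 3.** *$J_\beta$ is lower semicontinuous on $\mathcal K_B$, and for closed $\mathcal S\subset\mathcal K_B$,*

$$\limsup n^{-1}\log P\{N\ge n,\ \Xi_n\in\mathcal S\}\le-\inf_{\mathcal S}J_\beta .$$

*Furthermore,*

$$\lim_{\delta\to0}\limsup_n n^{-1}\log Q_0(\mathcal A_n(\delta))\le-\gamma_0. \tag{3.3}$$

*Proof.* Let $\Pi$ be a partition $0<\delta=t_0<\dots<t_m=1$, with cells $\Delta_0=[0,\delta]$ and $\Delta_l=(t_{l-1},t_l]$. Let $\mu_l$ be the mean of $f$ on $\Delta_l$. Put

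$$\mathcal E_\Pi=\sum_{l=0}^m|\Delta_l|\,I\Big(\frac{w(\Delta_l)}{|\Delta_l|}\Big)+\sum_{l=1}^m|\Delta_l|\,L\Big(\frac{rw(t_{l-1})}{t_l},\mu_l\Big),$$

$$G_\delta=\int_\delta^1(\beta fg-\tfrac12\beta^2g^2)=\kappa\int_\delta^1g^2+\tfrac12\beta\{\delta g(\delta)^2-u^2\}.$$

By Jensen's inequality and monotonicity, the two sums are at most $H(w)$ and $\int_\delta^1L$ respectively. The integrand in the first form of (3.2) is non-negative, so $\mathcal E_\Pi-G_\delta\le J_\beta$.

As $[\delta,1]$ is divided more finely, the second sum tends to $\int_\delta^1L$, by Lebesgue's differentiation theorem and Fatou's lemma. As all cells shrink, the first sum tends to $H(w)$. To see this, apply Fatou's lemma to $\epsilon z-\log z$, evaluated at the cell densities, and let $\epsilon\to0$.

Thus, over partitions whose interior points are not atoms of $w$, the suprema of $\mathcal E_\Pi-G_\delta$ and of $\mathcal E_\Pi$ are $J_\beta(q)$ and $\mathcal E(f,w)$. For these partitions both functionals are continuous at $q$. This proves lower semicontinuity.

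Fix such a partition and $\epsilon>0$, and let block $l$ consist of the $i$ with $i/n\in\Delta_l$. Suppose that $n$ is large, $\mathcal A_n(\delta)$ occurs, and $\Xi_n\in\mathcal K_B$ is close enough to $q$. Then:

- the mean of the $\eta_i^2$ in each block is within $\epsilon$ of $w(\Delta_l)/|\Delta_l|$;
- for $l\ge1$, the responses in block $l$, other than $y_n$, have mean within $\epsilon$ of $\mu_l$ and satisfy the window constraint at level $(rw(t_{l-1})/t_l-\epsilon)^+$.

These block events are independent, with the same probabilities under $Q_0$ and $Q_{[\delta n]}$. Given $a<\mathcal E_\Pi(q)$, Chernoff's inequality bounds their joint probability by $e^{-an}$, for small $\epsilon$ and large $n$. By (2.2),

$$\log dP/dQ_{[\delta n]}=nG_\delta(\Xi_n)+o(n)$$

uniformly on $\{\Xi_n\in\mathcal K_B\}$. A finite covering of $\mathcal S$ now gives the upper bound.

For (3.3), omit $u$ and the likelihood ratio. Choose $B$ so that the bounds on $f_n$ and $w_n$ fail with $Q_0$-probability at most $e^{-\gamma_0n}$. Cover the remaining compact set, use $\mathcal E\ge\gamma_0$, and take $\delta$ below the first points of the finitely many partitions used. ∎

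**Lemma 4.** *If $w$ is absolutely continuous and $\omega\le1$, then $\liminf n^{-1}\log P\{N=n\}\ge-J_\beta(q)$.*

*Proof.* Assume $J_\beta(q)<\infty$. Average $f$ and $\omega$ over a fine partition, and set $f=0$ on its first cell. This increases $J_\beta$ by at most $o(1)$, by the inequalities of Jensen and Hardy and bounded convergence for $\ell$. We may therefore suppose that $f$ and $\omega>0$ are step functions, with $f=0$, $g=g_0$ and $\omega=\omega_0$ on the first cell. Take $\delta$ inside that cell and put $j=[\delta n]$.

For $i\le j$ require

$$\eta_i^2\le\omega_0,\qquad 2r\le y_i^2\le2r+1,\qquad y_i(\xi_i-g_0)\ge0 .$$

Then no stop occurs, and step $i$ moves $\xi_i$ in the direction of $g_0$ by an amount of exact order $1/i$. Hence the $\xi_i$ are bounded and $\xi_{j+1}\to g_0$ uniformly. These requirements have probability at least $e^{-C\delta n}$, with $C$ independent of $\delta$.

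Divide $[\delta,1]$ into cells $\Delta_l$ of length at most $\epsilon$, on each of which $f$ and $\omega$ are constant. Put $\rho_l=r(w(t_l)+2\epsilon)/t_{l-1}$, which is at most $2r$ for small $\epsilon$. Set aside the last $k+1$ responses, and require in each block that:

- the mean of the $\eta_i^2$ be within $\epsilon$ of $\omega$;
- the first response have square in $[2r,2r+1]$;
- the other responses satisfy the window constraint at level $\rho_l$ and have mean within $\epsilon$ of $f$.

Finally require $y_{n-k}^2\in[2r,2r+1]$ and $y_{n-k+1}^2+\dots+y_n^2<\frac12r\,w(\delta,1]$. For small $\epsilon$ and large $n$, these conditions force $N=n$.

By Lemma 2(a) and Cramér's theorem, the conditions after step $j$ have $Q_j$-probability at least

$$\exp\Big\{-n\sum_l|\Delta_l|\,[I(\omega)+L(\rho_l,f)]-o(n)\Big\}.$$

The sum is bounded as $\epsilon\to0$. We may therefore also require $\sum_{j<i\le n}y_i^2\le B^2n$, with $B$ independent of $\epsilon$, without changing the estimate.

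Summation by parts then gives $\xi_i-g(i/n)=O(\sqrt\epsilon)$ uniformly for $j<i\le n$. By (2.2), $\log dP/dQ_j\ge n\{G_\delta-O(\sqrt\epsilon)\}$. Letting $\epsilon\to0$ yields the lower bound $-J_\beta(q)-C\delta$, and $\delta$ is arbitrary. ∎

*Proof of Theorem 1.* From (3.1),

$$(2\beta-1)\int g^2+u^2=-2\int g(f-\beta g). \tag{3.4}$$

Hence $\|f-\beta g\|_2$ controls $\|g\|_2$, $|u|$ and $\|f\|_2$. Also $H(w)\ge I(w(1))$. Each level set of $J_\beta$ therefore lies in some $\mathcal K_B$, so $\mathcal M$ is nonempty and compact.

If $J_\beta(q)=0$, then $w$ is Lebesgue measure and $f=\beta g$. By (3.4), $f=0$, so $J_\beta(q)=\lambda(r)$. This is positive by Lemma 2(b), a contradiction. Thus $\gamma(\beta)>0$.

Replacing $w$ by the measure with density $\min(\omega,1)$ does not increase $J_\beta$. Lemma 4 therefore applies to a minimizer. By (2.3), $P\{\Xi_n\notin\mathcal K_B\}\le e^{-(\gamma_0+1)n}$ for large $B$ and $n$. Apply Lemma 3 first to $\mathcal K_B$, and then to the complement of an open neighbourhood of $\mathcal M$. Since $P\{N>n\}\ge P\{N=n+1\}$, all the assertions follow. ∎

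### 3.2 The Critical Gain

We first identify the variance estimate along the cheapest runs that stay at the root.

**Lemma 5.** *The equation $\lambda(rz_*)=\gamma_0$ has a unique solution, and $0<z_*<1$. Every minimizer of $\mathcal E(0,\cdot)$ satisfies $w(1)=z_*$.*

*Proof.* Constant densities give

$$\gamma_0\le I(z)+\lambda(rz)\qquad(z>0). \tag{3.5}$$

Since $I(z)=O((1-z)^2)$, Lemma 2(b) makes the right side less than $\lambda(r)$ for $z$ slightly below one. Thus $\lambda(0)=0<\gamma_0<\lambda(r)$. As $\lambda$ is continuous and strictly increasing, the first assertion follows.

A minimizer $w$ has no singular part, since removing it would lower the cost. Extend $w$ beyond $1$ with density one, and put

$$D(t)=\int_0^t\{I(\omega)+\lambda(rw(s)/s)\}\,ds .$$

The function $s\mapsto w(ts)/t$ has cost $D(t)/t$. So $D(t)\ge t\gamma_0$, with equality at $t=1$. Letting $t\downarrow1$ gives $\lambda(rw(1))\ge\gamma_0$. Letting $t\uparrow1$ and using $I\ge0$ gives the reverse inequality. ∎

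Note that $\gamma_0$ and $z_*$ depend only on $k$ and $c$.

**Theorem 2.** *Under A1, M1 and E1, there is a number $\beta_c$, depending only on $k$ and $c$, such that*

$$\tfrac12<\beta_c\le\tfrac12+6^{-1/2}<0.91$$

*and the following statements hold.*

(i) *If $\beta>\beta_c$, then $\gamma(\beta)=\gamma_0$. Given $N=n$, $x_N\to\theta$ and $s_N^2\to z_*\sigma^2$ in probability as $n\to\infty$.*

(ii) *If $\frac12<\beta<\beta_c$, then $\gamma(\beta)<\gamma_0$, and for some $d>0$,*

$$P\{|x_N-\theta|>d\mid N=n\}\to1 .$$

The uniform bound on $\beta_c$ comes from the scale invariance of the $F$-statistic, which is used in the next lemma. Write $\bar f=\int f=\int R$, and let $T$ be the operator on $L^2[0,1]$ with kernel $1+1/\max(s,t)$. Then

$$\langle f,Tf\rangle=\bar f^2+\int R^2 .$$

Taking $u=\bar f$ in (3.1) gives $\int(f-\frac12g)^2=\int f^2-\frac14\langle f,Tf\rangle$. Hence $0\le T\le4$.

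**Lemma 6.** *If $f\ge0$, then $\mathcal E(f,w)\ge\gamma_0+\frac1{24}\langle f,Tf\rangle$.*

*Proof.* For real $h$ put $\tau=1/(1+h^2)$. Since $\tanh x\le\min(x,1)$ for $x\ge0$,

$$\log\cosh(hy)\le\sup_{|x|\le1}(xhy-\tfrac12x^2)\le\tfrac12h^2+\sup_x\{xhy-\tfrac12(1+h^2)x^2\}=\tfrac12h^2+\tfrac12(1-\tau)y^2 .$$

The set $S_m(\rho)$ is invariant under sign changes. So $e^{h\sum Z_i}$ may be replaced by $\prod\cosh(hZ_i)$ in the formula for $\psi$. Rescaling the Gaussian integral then gives

$$\psi(\rho,h)\le\tfrac12h^2-\tfrac12\log\tau-\lambda(\tau\rho).$$

Now take $h=Tf/12$. This function is non-negative and non-increasing, so $\tau(s)$ is non-decreasing. The measure $d\tilde w=\tau\,dw$ therefore satisfies

$$\tilde w(s)\le\tau(s)w(s),\qquad H(\tilde w)\le H(w)-\tfrac12\int\log\tau .$$

Using $L\ge hf-\psi$ and $\log\tau\ge-h^2$, we obtain

$$\mathcal E(f,w)\ge\mathcal E(0,\tilde w)+\int(hf-\tfrac12h^2+\log\tau)\ge\gamma_0+\int(hf-\tfrac32h^2).$$

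Since $\|Tf\|_2^2\le4\langle f,Tf\rangle$, the last integral is at least $\frac1{24}\langle f,Tf\rangle$. ∎

*Proof of Theorem 2.* For $\beta>\beta'>\frac12$ and any $q$ of finite cost,

$$J_\beta(q)-J_{\beta'}(q)=\tfrac12(\beta-\beta')\Big\{(\beta+\beta'-1)\int g^2+u^2\Big\}. \tag{3.6}$$

So $\gamma(\beta)$ is non-decreasing. Define $\beta_c=\inf\{\beta>\frac12:\gamma(\beta)=\gamma_0\}$.

Completing the square in (3.2) gives

$$J_\beta(q)=\mathcal E(f,w)-\kappa\int R^2-\tfrac12(1-\beta)^2\bar f^2+\tfrac12\{\beta u-(1-\beta)\bar f\}^2. \tag{3.7}$$

Let $\beta<1$. At a minimizer the last term vanishes. Also $f$ has one sign almost everywhere, since otherwise replacing $f$ by $|f|$ and readjusting $u$ would lower the cost. Hence

$$\beta|u|=(1-\beta)\int|f|\quad\text{on }\mathcal M. \tag{3.8}$$

By Lemma 6 and $\frac12(1-\beta)^2\le\kappa$, the cost of a minimizer is at least $\gamma_0+(\frac1{24}-\kappa)\langle f,Tf\rangle$. As $\kappa=\frac1{24}$ at $\beta=\frac12+6^{-1/2}$, the upper bound on $\beta_c$ follows.

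For the lower bound, keep $\beta<1$. Let $w$ be Lebesgue measure, $f(s)=as^{\beta-1}$ and $u=a/(1-\beta)$, with $a>0$. Then $g=f/(1-\beta)$, and

$$\gamma(\beta)\le\frac{a^2(2\beta-1)}{2(1-\beta)^2}+\sup_{\mu\ge a}\ell(r,\mu).$$

Letting $\beta\downarrow\frac12$ and then $a\to\infty$ shows that $\gamma(\frac12+)=0<\gamma_0$. Thus $\beta_c>\frac12$.

If $\beta>\beta_c$, apply (3.6) with $\beta'\in(\beta_c,\beta)$. Every minimizer must have $g=0$. Hence $u=0$ and $f=0$, and $w(1)=z_*$ by Lemma 5.

If $\beta<\beta_c$, no minimizer has $f=0$, because such triples cost at least $\gamma_0$. By (3.8) and compactness, $|u|$ is bounded away from zero on $\mathcal M$.

Finally, $z_n=w_n(1)$, and on $\{N=n,\ \Xi_n\in\mathcal K_B\}$ we have

$$|\xi_n-\xi_{n+1}|\le\sqrt{rB}/n. \tag{3.9}$$

Both (i) and (ii) now follow from Theorem 1. ∎

### 3.3 Conditional Coverage of the Confidence Interval

**Theorem 3.** *Assume A1, M1 and E1, and let $\pi_n$ be the probability, given $N=n$, that the interval* (2.1) *contains $\theta$. For every $K>0$ and every $\beta>\frac12$,*

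$$\limsup\pi_n\le2\Phi(K\sqrt{z_*})-1<2\Phi(K)-1 .$$

*If $\beta<\beta_c$, then $\pi_n\to0$. If $\beta=1$, then $\pi_n\to2\Phi(K\sqrt{z_*})-1$.*

The difficulty is to exclude a gain in accuracy that offsets the shortened interval. The rule ignores the signs of the responses. We show that some of these signs already produce the full unconditional variance.

**Lemma 7.** *Fix $\alpha,\delta\in(0,1)$ and $D>0$. For each $n$ let $F$ be a set of integers in $(\delta n,n]$, and let $0<d_i\le D$ and $b_i$ be given for $i\in F$. Suppose that*

$$\max|b_i|\to0,\qquad n^{-1}\sum_{i\in F,\ i\le ns}d_i^2\to\alpha(s-\delta)\quad(\delta\le s\le1).$$

*Let $Y$ take the values $(\pm d_i)_{i\in F}$ with probabilities proportional to $\exp(\frac12Y'\Lambda Y+b'Y)$, where*

$$\Lambda_{il}=n^{-1}\vartheta(i/n,l/n),\qquad\vartheta(s,t)=\{2\kappa(1-\max(s,t))-\beta\}/(st).$$

*Then $\sqrt n\sum Y_i/i$, suitably centred, converges in law to $N(0,v(\alpha,\delta))$. As $\alpha\uparrow1$, $v(\alpha,\delta)\to(1-\delta^{2\beta-1})/(2\beta-1)$.*

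*Proof.* Let $\Theta$ be the operator with kernel $\vartheta$ on $L^2[\delta,1]$. With $g(s)=-\int_\delta^sf(t)\,dt/t$, we have

$$\|f\|_2^2-\langle f,\Theta f\rangle=\|f-\beta g\|_2^2,\qquad g(1)=-\int_\delta^1s^{\beta-1}(f-\beta g)\,ds .$$

The first identity follows from (3.1), and the second from differentiating $s^\beta g$. The Volterra map $f\mapsto f-\beta g$ is invertible. So the spectrum of $\Theta$ lies strictly below one, and for $\chi(s)=1/s$,

$$\langle\chi,(1-\Theta)^{-1}\chi\rangle=\sup_{f\ne0}\frac{g(1)^2}{\|f-\beta g\|_2^2}=\int_\delta^1s^{2\beta-2}ds. \tag{3.10}$$

Let $\tilde\Lambda=(d_i\Lambda_{il}d_l)$. Approximating $\vartheta$ uniformly by step kernels shows that, for some $\epsilon>0$ and all large $n$, the eigenvalues of $\tilde\Lambda$ are at most $1-\epsilon$.

We use the mean-field centring familiar from the Curie-Weiss model. Put $e(x)=\int_0^x\operatorname{artanh}t\,dt\ge\frac12x^2$, and let $m$ minimize

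$$\sum e(m_i/d_i)-\tfrac12m'\Lambda m-b'm\qquad(|m_i|\le d_i).$$

The minimum is attained in the interior, so $m_i=d_i\tanh(d_ih_i)$ with $h=\Lambda m+b$. Comparison with $m=0$ gives $\frac12\epsilon\sum m_i^2/d_i^2\le b'm$. Hence $\sum m_i^2=o(n)$, and therefore $\max|h_i|\to0$.

Let $P_h$ be the product law on $(\pm d_i)$ proportional to $e^{h'Y}$. Its mean is $m$. Relative to $P_h$, the law of $Y$ has density proportional to

$$\exp\{\tfrac12(Y-m)'\Lambda(Y-m)\}=\exp\Big\{\kappa\int_\delta^1X_n^2-\tfrac12\beta X_n(1)^2\Big\}, \tag{3.11}$$

where $X_n(s)=\sqrt n\sum_{i\in F,\,i\le ns}(Y_i-m_i)/i$. Under $P_h$ the $Y_i$ are independent and bounded, with variances $d_i^2(1+o(1))$. So $X_n$ converges weakly to $\sqrt\alpha\int_\delta^sdW(t)/t$, where $W$ is a Wiener process.

We check that (3.11) is uniformly integrable. By Hoeffding's lemma, the vector $\zeta=((Y_i-m_i)/d_i)$ satisfies $E_he^{x'\zeta}\le e^{|x|^2/2}$. Integrating over a Gaussian $x$ gives

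$$E_h\exp(\tfrac12\zeta'\Sigma\zeta)\le\det(1-\Sigma)^{-1/2}\qquad(0\le\Sigma<1).$$

Take for $\Sigma$ the positive part of $(1+\epsilon)\tilde\Lambda$. Its norm is at most $1-\epsilon^2$. Its trace is bounded, because $\tilde\Lambda$ is a sum of two semidefinite matrices with entries $O(1/n)$. Thus (3.11) is bounded in $L^{1+\epsilon}(P_h)$.

The limit law is therefore the Gaussian limit reweighted by (3.11). Under it, the endpoint of the process is centred normal with variance $v(\alpha,\delta)=\langle\chi,(\alpha^{-1}-\Theta)^{-1}\chi\rangle$. Now apply (3.10). ∎

*Proof of Theorem 3.* Put $U_n=\sqrt n\,\xi_{n+1}$. The interval covers $\theta$ when $\{(2\beta-1)n\}^{1/2}|\xi_n|\le K\sqrt{z_n}$. By Theorem 1 and (3.9), outside an event of conditional probability $o(1)$, coverage forces $\Xi_n$ to lie within $o(1)$ of

$$\mathcal M_0=\{q\in\mathcal M:u=0\}.$$

If $\mathcal M_0$ is empty, then $\pi_n\to0$. This includes the case $\beta<\beta_c$.

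Otherwise every member of $\mathcal M_0$ has $f=0$. This follows from (3.8) if $\beta<1$, and from the proof of Theorem 2(i) if $\beta\ge1$. Hence $\gamma(\beta)=\gamma_0$, and $w(1)=z_*$ on $\mathcal M_0$.

We may thus restrict attention to events $\Omega_n\subset\{N=n,\ \Xi_n\in\mathcal K_B\}$ on which, uniformly, $z_n\to z_*$ and $\max_{\delta'n\le i\le n+1}|\xi_i|\to0$ for every $\delta'>0$. It suffices to prove

$$\limsup P\{\Omega_n,\ |U_n|\le t\mid N=n\}\le2\Phi(t\sqrt{2\beta-1})-1\qquad(t>0). \tag{3.12}$$

*Negligible events.* Fix $\alpha,\delta\in(0,1)$ and put $j=[\delta n]$. Let $\mathcal D_n$ be events depending on the $\eta_i$ and on $y_{j+1},\dots,y_n$. Call them *negligible* if, for some $a>0$ and every $\delta'<\delta$,

$$Q_0\{\mathcal D_n,\ z_n\le B\mid\mathcal A_n(\delta')\}\le e^{-an}\quad\text{for large }n.$$

On $\Omega_n$ we have $dP/dQ_{[\delta'n]}=e^{o(n)}$, by (2.2). So negligible events satisfy

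$$P(\mathcal D_n\cap\Omega_n)\le e^{-an+o(n)}Q_0(\mathcal A_n(\delta')).$$

Taking $\delta'$ small in (3.3) shows that $P\{\mathcal D_n\cap\Omega_n\mid N=n\}\to0$.

*Choice of the signs.* Work under $Q_0(\cdot\mid\mathcal A_n(\delta'))$, on $\{z_n\le B\}$. Given all the other variables, each $y_i$ with $j<i\le n$ is distributed as $Z$ given $Z^2\ge\rho$, for some $\rho\le rB/\delta$. Choose $D$ so that

$$E[Z^2\mathbf 1\{|Z|\le D\}\mid Z^2\ge\rho]\ge\alpha\qquad(0\le\rho\le rB/\delta).$$

By the Azuma-Hoeffding inequality and a union bound, for each $\epsilon>0$ the following holds outside a negligible event:

$$\sum_{l<i\le l'}y_i^2\mathbf 1\{|y_i|\le D\}\ge\alpha(l'-l)-\epsilon n\qquad(j\le l<l'\le n). \tag{3.13}$$

For $i=j+1,\dots,n$ in turn, put $i$ in $F$ if $|y_i|\le D$ and $\sum_{l\in F,\,l<i}y_l^2<\alpha(i-j)$. Applying (3.13) from the last index at which the second condition failed, or from $j$ if there is none, gives

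$$-\epsilon n\le\sum_{l\in F,\ l\le i}y_l^2-\alpha(i-j)\le D^2\qquad(j<i\le n). \tag{3.14}$$

The set $F$ depends only on the magnitudes $|y_i|$. Given these and the $\eta_i$, the signs are independent and symmetric. By Hoeffding's inequality, the event that $\sum_{j<i\le n}y_i^2\le B^2n$ while

$$\max_{l\le n}\Big|\sum_{j<i\le l,\ i\notin F}y_i/i\Big|\le\epsilon \tag{3.15}$$

fails is negligible. Let $\Gamma_n$ be the event that (3.14), (3.15) and $|\xi_{j+1}|\le\epsilon$ all hold with $\epsilon=\epsilon_n$. If $\epsilon_n\to0$ slowly enough, then $P\{\Omega_n\setminus\Gamma_n\mid N=n\}\to0$.

*The upper bound.* Under $P$, condition on all the $\eta_i$, all the $|y_i|$, and the signs outside $F$, up to step $n$. This determines both $\{N=n\}$ and $\Gamma_n$. Write

$$\xi_l=\xi_l^0-\sum_{i\in F,\ i<l}y_i/i\qquad(j<l\le n+1).$$

The $\xi_l^0$ are determined by the conditioning, and $|\xi^0_l|\le2\epsilon_n$ on $\Gamma_n$. Substitution in (2.2) shows that $(y_i)_{i\in F}$ has the law in Lemma 7, with $d_i=|y_i|$ and

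$$b_i=i^{-1}\Big\{\beta n\xi_{n+1}^0-2\kappa\sum_{i<l\le n}\xi_l^0\Big\}=O(\epsilon_n).$$

That lemma holds along arbitrary sequences, hence uniformly on $\Gamma_n$. A $N(0,v)$ law gives an interval of length $2t$ probability at most $2\Phi(t/\sqrt v)-1$. Letting $\alpha\uparrow1$ and then $\delta\downarrow0$ proves (3.12).

*Equality for $\beta=1$.* We use Helmert's transformation, as Robbins [1959] did for the normal mean. Here $\xi_{n+1}=-\bar\varepsilon_n$, and $y_i=\varepsilon_i-\bar\varepsilon_{i-1}$ for $i\ge2$. So $U_n,y_2,\dots,y_n$ are independent and centred normal, and $U_n$ has variance one. The first response is

$$y_1=V-U_n/\sqrt n,\qquad V=\xi_1-\sum_{i=2}^ny_i/i .$$

Put $X=rz_k-\sum_{i=2}^ky_i^2$, $\mathcal C=\{y_1^2\ge X\}$ and $\mathcal C'=\{V^2\ge X\}$. Then $\{N=n\}=\mathcal C\cap\mathcal W$, where $\mathcal W$ collects the conditions on the windows ending at $k+1,\dots,n$. The event $\mathcal C'\cap\mathcal W$ is independent of $U_n$. We show that

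$$P(\mathcal C\triangle\mathcal C'\mid\mathcal W)\to0,\qquad\liminf P(\mathcal C\mid\mathcal W)>0. \tag{3.16}$$

For $2\le i\le n-k$, the event $\mathcal W$ is increasing in $|y_i|$. Given $\mathcal W$, the number $\nu$ of indices $2\le i\le n^{1/4}$ with $|y_i|\ge1$ therefore dominates a binomial variable with success probability $p(1)$. Thus $\nu\to\infty$ in probability.

Given also the $\eta_i$ and $|y_2|,\dots,|y_n|$, the signs of $y_2,\dots,y_n$ are independent and symmetric. By Erdős [1945], a sum with such signs, having $\nu$ terms of size at least $a$, falls in an open interval of length $2a$ with probability $O(\nu^{-1/2})$. Hence $V$ lies within $n^{-1/4}$ of $\pm\sqrt{X^+}$ with conditional probability $o(1)$. This proves the first part of (3.16).

Let $\mathcal W^0\supset\mathcal W$ be the event that no window ending at $k+1,\dots,n-k-1$ signals a stop. It is increasing in the independent variables $|y_i|$ ($i\ge2$) and $-\eta_i^2$. So is $\{|y_2|\ge2\sqrt r,\ z_k\le1\}$, and increasing events are positively correlated (Harris [1960]). On the latter event, with $U_n,y_3,\dots,y_n$ fixed, at least one sign of $y_2$ gives $y_1^2\ge r\ge X$. Consequently

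$$P\{N>n-k-1\}=P(\mathcal C\cap\mathcal W^0)\ge\text{const}\cdot P(\mathcal W).$$

Given $N>n-k-1$, Theorem 1 and the proof of Theorem 2(i) show that $\xi_{n-k}\to0$ and $z_{n-k-1}\to z_*$ in probability. One large response followed by $k$ small ones then produces $N=n$, with probability bounded away from zero. This proves the second part of (3.16).

It follows that $U_n$, given $N=n$, converges in law to $N(0,1)$. Since $z_n\to z_*$, we obtain $\pi_n\to2\Phi(K\sqrt{z_*})-1$. ∎

## 4. Behavior of the Rule for $k=1$

### 4.1 The Size of the Loss in Coverage

For $k=1$ we have $\lambda(\rho)=-\log p(\rho)$. The first comparison in Table 1 of Stroup and Braun uses this window, the 10 percent boundary and a 90 percent interval, so that $r=K^2\approx2.706$. The bound in Theorem 3 then becomes

$$1-p(rz_*)=1-e^{-\gamma_0}.$$

Taking $z=0.16$ in (3.5) gives $\gamma_0<0.497+0.673=1.17$. After sufficiently long runs, the nominal 90 percent interval (2.1) therefore covers with probability less than $0.69$, for each $\beta>\frac12$.

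### 4.2 Comparison with a Known Variance

If $s_n^2$ is replaced by $\sigma^2$ in the rule, the critical gain has a closed form.

**Theorem 4.** *Assume A1, M1 and E1. Let $N'=\inf\{n:\bar y_n^2<c\sigma^2\}$, and put*

$$v=E[Z^2\mid Z^2\ge2c],\qquad\beta_c'=\tfrac12\big(1+\sqrt{1-1/v}\,\big).$$

*If $\beta>\beta_c'$, then $x_{N'}\to\theta$ in probability given $N'=n$. If $\frac12<\beta<\beta'_c$, then $P\{|x_{N'}-\theta|>d\mid N'=n\}\to1$ for some $d>0$.*

*Proof.* The proof of Theorem 1 applies with $\eta_i^2\equiv1$, with $w$ fixed as Lebesgue measure, and with $\gamma_0=\lambda(r)$, where $r=2c$. So do (3.6)–(3.8) and the dichotomy deduced from them. It remains to show, for $\beta<1$, that $\gamma(\beta)=\gamma_0$ exactly when $4v\beta(1-\beta)\le1$.

Let $m_j=E[Z^{2j}\mid Z^2\ge r]$. Integration by parts and $r^j\le m_j$ give

$$m_{j+1}=(2j+1)m_j+r^j(v-1)\le(2j+1)v\,m_j .$$

Hence $\psi(r,h)-\psi(r,0)\le\frac12vh^2$, with equality to second order at $h=0$. Therefore $L(r,\mu)-\lambda(r)\ge\mu^2/(2v)$, with equality to second order at $\mu=0$.

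By (3.7) and $T\le4$, we have $J_\beta-\gamma_0\ge\{1/(2v)-4\kappa\}\int f^2$. This is non-negative if $4v\beta(1-\beta)\le1$. In the opposite case, sharpness of Hardy's inequality provides a bounded $f$ with $\kappa\int R^2>\int f^2/(2v)$. A small multiple of $f$, with $u$ chosen to cancel the last term of (3.7), costs less than $\gamma_0$. ∎

At the 10 percent boundary, $v\approx4.39$ and $\beta_c'\approx0.939$. A gain only 7 percent below the efficient value $\beta=1$ thus makes late estimates inconsistent. As $c\to\infty$, $\beta_c'\to1$, whereas $\beta_c<0.91$ always. For high boundaries, estimating the variance therefore widens the range of gains that give conditional consistency.

### 4.3 Remarks

For any fixed $k$, the loss of coverage becomes total as $c\to\infty$. Indeed, (3.5) with $z=1/r$ gives $\gamma_0=O(\log r)$, while (2.4) gives $\lambda(\rho)\ge-k^{-1}\log P\{\chi^2_k\ge\rho\}$. Hence $z_*=O(r^{-1}\log r)$, and the bound in Theorem 3 tends to zero.

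Late stops are exponentially rare, so our results do not conflict with good coverage on average. They show that the failures of the interval are over-represented among the longest runs, which the experimenter can recognize.

We have not treated nonlinear regression, non-Gaussian errors, or intervals using an estimated slope. Theorem 2(ii) does, however, rule out conditional coverage below $\beta_c$ for any interval about $x_N$ whose length tends to zero. Conditional consistency at $\beta=\beta_c$ and the best uniform upper bound on $\beta_c$ remain open.
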